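# Nearly Tight Bounds on Fragmentation in Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ tasks, each with a fixed time interval and an integer requirement, never need more than $B$ units of a resource at once. The units lie on a line, and a task must keep the same units throughout its interval. Into how many contiguous blocks must a task be broken? We show that $O(\sqrt{\min\{n,B\}}\,(1+|\log(n/B)|))$ blocks per task always suffice, and that $\Omega(\sqrt{\min\{n,B\}})$ may be needed. If $(1+\varepsilon)B$ units are available and every requirement is at most $\delta B$, then $\Omega(\min\{1/\varepsilon,\,1+\delta/\varepsilon^2\})$ blocks may be needed. We match this bound within a factor $O(\log(1/\varepsilon))$ when $\delta\le\varepsilon$, and within a factor $O(\sqrt{\log(1/\varepsilon)}\,\log n)$ otherwise.

## 1 Introduction

In the RESOURCE ALLOCATION PROBLEM, or RAP, a supply of $B$ units is shared among $n$ tasks. Task $i$ needs $b_i$ units during the time interval $[s_i,t_i)$ and earns profit $p_i$. The numbers $B$ and $b_i$ are positive integers. A *packing* is a set of tasks whose total requirement is at most $B$ at all times, and the goal is to find a packing of maximum profit.

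Calinescu, Chakrabarti, Karloff and Rabani [4] contrast RAP with the STORAGE ALLOCATION PROBLEM, in which each chosen task must receive a single contiguous block of the resource and keep it. These problems are the two ends of a scale. In RAP too, each task can be given a fixed set of units, by coloring an interval graph, but this set may be scattered arbitrarily. When the resource is memory or a band of frequencies, a task may well tolerate several blocks without tolerating arbitrarily many. We ask how many blocks are needed to realize a packing.

Formally, a *layout of width $W$* gives each task $i$ a finite union of intervals in $[0,W)$, called its *blocks*, of total length $b_i$. Tasks that overlap in time must receive disjoint sets. We want to minimize the largest number of blocks given to one task, either with $W=B$ or with $W=(1+\varepsilon)B$. Our algorithms produce blocks with integer endpoints, while our lower bounds allow real endpoints.

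### 1.1 Prior Work

RAP has a polynomial-time approximation scheme [7]. For inputs with all $b_i\le\delta B$, the Small Tasks Algorithm of [4] loses only an $O(\sqrt{\delta\log(1/\delta)})$ fraction of the optimum of the LP relaxation. Neither result controls the number of blocks.

Layouts with one block per task have been studied extensively. Gergov [6] showed that width $3B$ always suffices, and Mömke and Wiese [8] give approximation algorithms for the version with profits. The work closest to ours is that of Buchsbaum, Karloff, Kenyon, Reingold and Thorup [3], who obtain width $(1+O(\delta^{1/7}))B$ when all $b_i\le\delta B$. If we first cut each task into equal parts, their theorem gives width $(1+\varepsilon)B$ with $O(1+\delta/\varepsilon^7)$ blocks per task. For width exactly $B$, a standard path decomposition of a flow gives $O(\min\{n,B\})$ blocks. We know of no better earlier bounds for our question. Bender et al. [2] study the fragmentation of requests in the online setting.

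Three ideas in our proofs come from earlier work.

- The representation of a packing by a flow is standard [1, 4].
- Building an ordering by repeated pairing is familiar from spanning paths of low crossing number [5]. There the set system is given and has low complexity, whereas we must choose the sets together with the ordering.
- The use of boxes in Section 4, and the alternate removal of early-starting and late-finishing tasks, follow [3].

### 1.2 Our Results

Logarithms are to base 2, and we assume $n\ge2$. Our first result uses no extra resource.

**Theorem 1.1.** *Every packing of $n$ tasks has a layout of width $B$ in which each task has*
$$O\Big(\sqrt{\min\{n,B\}}\,\big(1+|\log(n/B)|\big)\Big)$$
*blocks. It can be found in time polynomial in $n$ and $\log B$.*

A little extra resource removes the dependence on $B$.

**Theorem 1.2.** *Let $0<\varepsilon\le1/2$ and $0<\delta\le1$. Every packing of $n$ tasks with all $b_i\le\delta B$ has a layout of width $(1+\varepsilon)B$ in which each task has*
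$$O\left(\min\left\{\Big(1+\frac{\delta}{\varepsilon^2}\Big)\log\frac1\varepsilon,\ \ \frac1\varepsilon\sqrt{\log\frac1\varepsilon}\,\log n\right\}\right)$$
*blocks. It can be found in time polynomial in $n$, $\log B$ and $1/\varepsilon$.*

The choice $\delta=1$ places no restriction on the tasks. We call the algorithms behind these theorems the *Lens Algorithm* and the *Boxing Algorithm*. Both are deterministic, and both are optimal apart from the logarithmic factors.

**Theorem 1.3.** (i) *For all $n$ and $B$ there is a packing of at most $n$ tasks such that every layout of width $B$ gives some task at least $(\lfloor\sqrt{\min\{n,B\}}\rfloor-1)/2$ blocks.*

(ii) *For all $0<\varepsilon\le1/2$ and $0<\delta\le1$ there are a supply $B$ and a packing with all $b_i\le\delta B$ such that every layout of width $(1+\varepsilon)B$ gives some task $\Omega(\min\{1/\varepsilon,\,1+\delta/\varepsilon^2\})$ blocks. With suitable profits, the same holds for every layout of width $B$ of a subset that retains a $1-\varepsilon$ fraction of the profit.*

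In particular, Theorem 1.1 is tight up to a constant factor when $n=\Theta(B)$. Theorems 1.2 and 1.3 show a change of behavior at $\delta=\varepsilon$. Up to logarithmic factors, the number of blocks grows linearly with $\delta$ between $\varepsilon^2$ and $\varepsilon$, and then stops growing.

As a consequence, the guarantee of the Small Tasks Algorithm can be kept with very few blocks.

**Theorem 1.4.** *For all sufficiently small $\delta$ there is a randomized polynomial-time algorithm that, given a RAP instance with all $b_i\le\delta B$, finds a packing and a layout of width $B$ with $O(\log(1/\delta))$ blocks per task. Its expected profit is at least $1-O(\sqrt{\delta\log(1/\delta)})$ times the RAP optimum.*

By Theorem 1.3(ii), a loss of $\Omega(\sqrt{\delta/\log(1/\delta)})$ is unavoidable with this many blocks.

We do not know whether the logarithmic factors are necessary. In particular, we do not know whether the factor $\log n$ can be removed from Theorem 1.2.

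### 1.3 Organization of the Rest of the Paper

Section 2 turns the construction of layouts into a problem about ordering the paths of a flow. Section 3 describes the Lens Algorithm and proves Theorem 1.1. Section 4 describes the Boxing Algorithm and proves Theorems 1.2 and 1.4. Section 5 proves Theorem 1.3.

## 2 Preliminaries

The distinct starting and finishing times cut time into *slots*. We identify the interval of a task with the set of consecutive slots in which it is *active*. The *load* of a slot is the total requirement of the tasks active in it.

**Definition 2.1.** *A* network of value $N$ *is a directed multigraph on a linearly ordered vertex set, with all arcs directed forward. The first vertex $s$ has out-degree $N$, the last vertex $t$ has in-degree $N$, and every other vertex has equal in-degree and out-degree. The* support *of the network is the set of pairs $(u,v)$ joined by at least one arc.*

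Exactly $N$ arcs cross the gap between any two consecutive vertices.

**Definition 2.2.** *An* ordered decomposition *of a network is a partition of its arcs into $s$–$t$ paths $P_1,\dots,P_N$. For a vertex $v$, we write $\rho(v)$ for the number of maximal runs of consecutive integers in $\{j: v\in P_j\}$.*

### 2.1 From Paths to Layouts

Given a packing, create a vertex for each distinct starting or finishing time, in chronological order. Then add the following.

1. For each task with $b_i=1$, add an arc from $s_i$ to $t_i$.
2. For each other task, add a vertex $x_i$ between $s_i$ and the next time vertex. Add $b_i$ arcs from $s_i$ to $x_i$, and $b_i$ arcs from $x_i$ to $t_i$.
3. For each slot, of load $\ell$ say, add $B-\ell$ arcs from its beginning to its end.

This is a network of value $B$ whose support has size at most $4n$.

Given an ordered decomposition, assign $[j-1,j)$ to task $i$ whenever $P_j$ uses an arc of that task. The task receives exactly $b_i$ units. The tasks met along one path are disjoint in time, so we obtain a layout of width $B$. A task with $b_i=1$ has one block, and any other task has $\rho(x_i)$ blocks.

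## 3 The Lens Algorithm

We group the arcs of a network into pairs of paths with common ends. Replacing each pair by one arc halves the value of the network, and we then recurse.

### 3.1 Partitioning a Network into Lenses

**Definition 3.1.** *A* lens *is a pair of arc-disjoint nonempty directed paths with the same first vertex and the same last vertex. The paths may share other vertices.*

**Lemma 3.2.** *In a network of even value $N$, pair parallel arcs into lenses as far as possible, and let $m_0$ arcs remain. The arcs of the network can be partitioned into lenses so that:*

(i) *every vertex is an interior vertex of at most $32\sum_{r\ge0}\sqrt{\min\{N,m_0/2^r\}}$ of the paths in these lenses;*

(ii) *at most $m_0/2$ of these lenses are not among the initial ones.*

*Proof.* We maintain a partition of the arcs into paths. Some paths are paired into lenses, and the others are called *strands*. Initially the strands are the $m_0$ remaining arcs.

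At a vertex $v\ne s,t$, equally many paths end and start. Suppose that $a$ strands end at $v$ and $a'$ strands start there. Each lens contributes two paths, so $a\equiv a'\pmod 2$. Moreover, if $a>a'$, then at least $(a-a')/2$ lenses start at $v$.

We work in rounds until no strands remain. Suppose a round begins with $m$ strands. Put $M=\min\{N,m\}$ and $R=16\sqrt M$, and do the following.

1. Visit the vertices $v\neq s,t$ in increasing order. If $a\ge R$ at the time of the visit, do nothing. Otherwise, dissolve $\max\{0,(a-a')/2\}$ lenses starting at $v$ into strands. Then join each strand ending at $v$ to a different strand starting at $v$.
2. Perform the mirror image of Step 1. That is, visit the vertices in decreasing order, and extend the strands starting at $v$ backward whenever there are fewer than $R$ of them.
3. Pair strands with the same two endpoints into lenses, as far as possible.

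A visit in Step 1 that does anything changes the number of strands by $\max\{0,a-a'\}-a\le0$. After the visit to $v$, either no strand or at least $R$ strands end at $v$, and later visits in Step 1 do not change this number. So after Step 1, at most $m/R$ vertices other than $t$ are last vertices of strands.

Step 2 does not enlarge this set of vertices. Indeed, when it dissolves a lens ending at $v$, both of its paths are immediately joined to strands starting at $v$. By symmetry, Step 2 does not increase the number of strands, and it leaves at most $m/R$ vertices other than $s$ as first vertices of strands. Thus the endpoints of all strands now lie in a set $Z$ with $|Z|\le 2m/R+2$.

After Step 3, no two strands have the same pair of endpoints. Number the vertices of $Z$ in order, and let the *span* of a strand be the difference between the numbers of its endpoints. At most $|Z|\sqrt M$ strands have span at most $\sqrt M$. Each gap between consecutive vertices of $Z$ is crossed by at most $M$ strands, so the spans sum to at most $|Z|M$. Hence at most $|Z|\sqrt M$ strands have larger span. The number of surviving strands is therefore at most
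$$2|Z|\sqrt M\ \le\ \frac m4+4\sqrt M\ =\ \frac{m+R}{4}\,.$$

If $m\ge R$, this is at most $m/2$. If $m<R$, then Steps 1 and 2 extend every strand to an $s$–$t$ path. The number of these strands is even because $N$ is even, so Step 3 pairs them all and the procedure stops. Thus round $r=0,1,\dots$ begins with at most $m_0/2^r$ strands.

The number of paths having $v$ as an interior vertex starts at zero. It increases by one for each join at $v$, and does not change otherwise. A round makes fewer than $2R$ joins at $v$, which proves (i).

Each lens formed in Step 3 reduces the number of strands by two, and Steps 1 and 2 never increase that number. This proves (ii). □

### 3.2 Ordering the Paths

**Lemma 3.3.** *A network of value $N\ge1$ whose support has size at most $E$ has an ordered decomposition in which every vertex satisfies*
$$\rho(v)=O\Big(\sqrt{\min\{N,E\}}\,\big(1+|\log(N/E)|\big)\Big).$$
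*In particular, $\rho(v)=O(\sqrt N\log(2E))$.*

*Proof.* We recurse, stopping at value zero. If the current value is odd, remove any $s$–$t$ path and place it last. This adds at most 1 to each $\rho(v)$.

Now apply Lemma 3.2 and replace each lens by one arc joining its endpoints. Equally many lenses start and end at each $v\ne s,t$, so the result is a network of half the value. Recursively find an ordered decomposition $P'_1,P'_2,\dots$ of it. Expand $P'_j$ into two paths $P_{2j-1}$ and $P_{2j}$, giving each of them one path from each lens along $P'_j$.

If $v\in P'_j$, then $v$ lies on both new paths, so a run for $v$ remains a run. Every other occurrence of $v$ is as an interior vertex of a path in a lens. So the expansion increases $\rho(v)$ by at most the bound in Lemma 3.2(i).

We claim that $m_0\le2E$ at every level of the recursion. Call an arc *foreign* if its endpoints are not a pair in the original support. Suppose the current network has $\varphi$ foreign arcs, of which $\varphi_1$ remain after parallel arcs are paired. Then $m_0\le E+\varphi_1$. By Lemma 3.2(ii), the number of foreign arcs at the next level is at most
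$$\frac{\varphi-\varphi_1}{2}+\frac{m_0}{2}\ \le\ \frac{\varphi+E}{2}\,.$$
Initially $\varphi=0$, so $\varphi\le E$ always, and the claim follows.

Summing over the levels gives
$$\rho(v)\ \le\ 1+\log N+32\sum_{j\ge0}\sum_{r\ge0}\sqrt{\min\{N/2^j,\ 2E/2^r\}}\,. \tag{1}$$
Let $X\le Y$ be the numbers $N$ and $2E$ in increasing order. The double sum equals $\sum_{j,r}\sqrt{\min\{X/2^j,Y/2^r\}}$. For fixed $j$, at most $1+j+\log(Y/X)$ values of $r$ satisfy $Y/2^r\ge X/2^j$, and the other terms sum to $O(\sqrt{X/2^j})$. So the double sum is $O(\sqrt X(1+\log(Y/X)))$. This bound also covers the term $1+\log N\le1+\log X+\log(Y/X)$ in (1). □

*Proof (of Theorem 1.1).* Apply Lemma 3.3 to the network of Section 2.1, with $N=B$ and $E=4n$.

For the running time, store parallel arcs and initial lenses by their multiplicities. At each of the $O(\log(2B))$ levels, only $O(E)$ strands and new lenses need to be stored explicitly at any time. Store an ordered decomposition as a list of paths with repetition counts. An expansion separates out the at most $E$ copies that use a new lens and doubles the other counts. The list therefore grows by $O(E)$ entries per level. □

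## 4 The Boxing Algorithm

To prove Theorem 1.2, we want to measure requirements in a unit of about $\varepsilon^2B$ and then apply the Lens Algorithm. Rounding every task up to a multiple of this unit could increase the load far too much. Instead, we break the remainders into powers of two and combine these into boxes of ever larger size.

In the next two subsections, we consider tasks of equal size, at most $N\ge2$ of which are active in any slot.

### 4.1 A Tree of Windows

We build a binary tree in which each node $v$ has a *window* $I_v$ of consecutive slots and a *pivot* slot in $I_v$. The window of the root contains all slots. The windows of the children of $v$ are the nonempty parts of $I_v$ before and after the pivot.

Node $v$ *owns* the tasks that lie within $I_v$ and contain its pivot. Every task has exactly one owner, and a node owns at most $N$ tasks. A task owned by a proper ancestor of $v$ is *partial at $v$* if it meets $I_v$ but does not contain $I_v$.

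**Lemma 4.1.** *The pivots can be chosen so that every task partial at a node $v$ is owned by one of the $D=\lfloor\log_{3/2}(6N)\rfloor$ nearest proper ancestors of $v$.*

*Proof.* Choose the pivots from the root down. A task partial at $v$ contains its owner's pivot, which is outside $I_v$. It therefore meets $I_v$ in a proper prefix or a proper suffix. Call the last slot of this prefix, or the first slot of this suffix, the *tip* of the task.

Give the tip weight $(3/2)^d$, where $d$ is the distance from the owner to $v$, and let $\Phi(v)$ be the total weight. Choose the pivot of $v$ so that each side of it has weight at most $\Phi(v)/2$.

A task partial at a child $v'$ is either owned by $v$, or is partial at $v$ and has its tip in $I_{v'}$. Hence
$$\Phi(v')\ \le\ \tfrac32\big(\Phi(v)/2+N\big).$$
Since $\Phi=0$ at the root, we have $\Phi\le6N$ everywhere. Thus $(3/2)^d\le6N$ for every partial task. □

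### 4.2 Boxing Tasks of Equal Size

A *box* consists of an interval of slots, during which it is *open*, and two *rows*. A row may hold any pairwise disjoint tasks that lie within the interval. A row is *idle* in slot $\tau$ if its box is open in $\tau$ and it holds no task active in $\tau$.

**Lemma 4.2.** *The tasks can be placed in boxes so that $O(\sqrt{N\log N})$ rows are idle in each slot.*

*Proof.* Let $g=2\lceil\sqrt{N/D}\,\rceil$. Process the tree of Lemma 4.1, parents before children. When we reach $v$, call a row *spare* if its box is open throughout $I_v$ and it holds no task meeting $I_v$. Then do the following.

1. If fewer than $2g$ rows are spare, call $v$ *short* and create $g$ empty boxes with interval $I_v$. Their rows are spare.
2. Divide the tasks owned by $v$ into groups $G_1,G_2,\dots$ of size $g$, the last possibly smaller. For odd $j$, let $G_j$ consist of the remaining tasks that start earliest. For even $j$, let it consist of the remaining tasks that finish latest.
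3. Put the tasks of $G_1\cup G_2$ in distinct spare rows.
4. For each $j\ge3$, sort $G_j$ by finishing time if $j$ is odd and by starting time if $j$ is even. Pair off consecutive tasks. Give each pair a new *pair box*, with one task in each row, whose interval is the union of their intervals. An unpaired task gets a pair box of its own.

Fix a slot $\tau$. Only nodes whose windows contain $\tau$ affect the number of rows idle in $\tau$, and these nodes form a path from the root. For a node $v$ on this path, let $\ell_v$ be the number of its tasks active in $\tau$. Then $\sum_v\ell_v\le N$. We claim:

(a) the pair boxes of $v$ have at most $g+\ell_v/g$ rows idle in $\tau$;

(b) Steps 3 and 4 at $v$ together increase the number of rows idle in $\tau$ by at most $\ell_v/g$.

Let $G_J$ be the last group containing a task active in $\tau$. If there is no such group, or if $J\le2$, then no pair box of $v$ is open in $\tau$ and both claims hold.

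So let $J\ge3$, and suppose that $\tau$ is not before the pivot. For even $j<J$, every task of $G_j$ contains the pivot and finishes no earlier than any task of $G_J$. All $g$ tasks of such a group are therefore active in $\tau$. There are at most $\ell_v/g$ such groups, and they produce no idle rows.

For odd $j$ with $3\le j<J$, the active tasks form a final segment of the sorted group, so the group produces at most one idle row. Each such group follows an even group, so there are at most $\ell_v/g$ of them. The group $G_J$ produces at most $g$ idle rows, and later groups produce none. This proves (a). Since $G_2$ fills $g$ rows that were idle, (b) follows. If $\tau$ is before the pivot, exchange odd and even, and use $G_1$ in place of $G_2$.

Now let $v$ be the last short node on the path. It exists because the root is short. Just before $v$ is processed, fewer than $2g$ rows are spare. A row that is idle in $\tau$ but not spare is of one of two kinds.

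*Case 1: its box is not open throughout $I_v$.* The box is then a pair box. One of the tasks that created it is active in $\tau$ but does not contain $I_v$, and so is partial at $v$.

*Case 2: the row holds a task meeting $I_v$.* This task is not active in $\tau$, and so is partial at $v$.

In both cases, Lemma 4.1 shows that the row was used in Step 3, or created in Step 4, at one of the $D$ nearest proper ancestors $u$ of $v$. By (a), each such $u$ accounts for at most $3g+\ell_u/g$ idle rows.

Step 1 at $v$ adds $2g$ idle rows, and all later increases are bounded by (b). The final number of rows idle in $\tau$ is thus at most
$$4g+3gD+N/g\ =\ O(\sqrt{N\log N})\,. \qquad\square$$

### 4.3 Proofs of Theorems 1.2 and 1.4

*Proof (of Theorem 1.2).* After rescaling $\varepsilon$ by a constant, it suffices to obtain width $(1+O(\varepsilon))B$ for sufficiently small $\varepsilon$. We may assume $\delta\ge1/n$, since otherwise all tasks fit side by side. Put $\lambda=\lceil\log(1/\varepsilon)\rceil$, and let $u$ be the largest power of two not exceeding $\max\{1,\varepsilon^2B/\lambda\}$. Then
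$$B/u\ \le\ 2\lambda/\varepsilon^2. \tag{2}$$

First raise every requirement to at least $\lceil\varepsilon B/n\rceil$. Then round it up, keeping only its $\lambda+1$ leading binary digits. All loads are now at most $(1+\varepsilon)^2B$, and all requirements are $O(\delta B)$. The excess can be trimmed at the end without adding blocks.

Split each task into a *body*, whose size is a multiple of $u$, and *pieces*, whose sizes are distinct powers of two less than $u$. Empty bodies are discarded. A task has at most $\lambda+1$ pieces, each of size at least $\varepsilon^2B/(4n)$.

Process the powers of two $\sigma<u$ in increasing order, beginning with the smallest piece size. Apply Lemma 4.2 to all objects of size $\sigma$, and replace them by the resulting boxes. We regard each box as an object of size $2\sigma$ whose lower and upper halves are its rows.

As long as all loads are at most $2B$, we may take $N=\lfloor 2B/\sigma\rfloor$ in the lemma. The step for $\sigma$ then increases each load by $O(\sqrt{\sigma B\log(2B/\sigma)})$. If $u=1$ there are no steps. Otherwise $u=\Theta(\varepsilon^2B/\lambda)$, and the increases sum to
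$$O\Big(\sqrt{uB\log(2B/u)}\Big)\ =\ O(\varepsilon B).$$
By induction, the loads stay below $(1+O(\varepsilon))B\le2B$ throughout.

We are left with at most $n$ bodies and some boxes of size $u$. Measured in units of $u$, they form a packing with supply $B'\le(1+O(\varepsilon))B/u$. By (2), $B'=O(\lambda/\varepsilon^2)$. Every box starts and ends at one of the at most $2n$ original times, and it is represented by a single arc in the network of Section 2.1. The support of that network therefore has size $O(n^2)$.

By Lemma 3.3, there is a layout in which each box has one block and each body has
$$O(\sqrt{B'}\log n)\ =\ O(\varepsilon^{-1}\sqrt\lambda\,\log n)$$
blocks. A body also has no more blocks than units, and by (2) it has $O(\delta\lambda/\varepsilon^2)$ units. Unpacking the boxes gives each piece one block, which adds at most $\lambda+1$ blocks per task. This proves both bounds.

There are $O(\log(n/\varepsilon))$ applications of Lemma 4.2, each with $N=O(n/\varepsilon^2)$ and at most $2n$ slots. The running time is therefore as claimed. □

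*Proof (of Theorem 1.4).* We use the following fact from [4, Lemma 3.6 and the proof of Theorem 1.2]. Suppose $\eta$ is sufficiently small and no requirement exceeds an $\eta$ fraction of the supply. Then the Small Tasks Algorithm finds, in polynomial time, a packing whose expected profit is at least $1-2\sqrt{(8/3)\eta\ln(1/\eta)}$ times the optimum of the LP relaxation. In this relaxation, each task may be chosen to any extent in $[0,1]$.

Again assume $\delta\ge1/n$. Put $\varepsilon=\sqrt{\delta\log(1/\delta)}$ and $B_0=\lfloor B/(1+\varepsilon)\rfloor$. Since $\delta B\ge1$, we have $B_0\ge(1-\varepsilon-\delta)B$. Scaling an optimal packing by $B_0/B$ gives a feasible fractional solution for supply $B_0$.

Run the Small Tasks Algorithm with supply $B_0$ and $\eta=2\delta$. The expected profit is at least $1-O(\varepsilon)$ times the original optimum. Theorem 1.2 lays out the resulting packing in width $(1+\varepsilon)B_0\le B$ with $O(\log(1/\delta))$ blocks per task. The running time is polynomial because $1/\varepsilon\le\sqrt n$. □

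## 5 The Lower Bound

Let $1\le r\le m$ be integers. A *lane* is a set of $r$ tasks that share one interval, have total requirement $m$, and each have requirement at most $\lceil m/r\rceil$. Our instance consists of the following, for $1\le p,q\le m$:

- a *left lane* $p$, with interval $[0,p)$;
- a *right lane* $q$, with interval $[m+q,2m+1)$;
- a task $(p,q)$ of requirement 1, with interval $[p,m+q)$.

There are $2m+1$ slots, each of length 1 and load exactly $m^2$. Given a layout of some of these tasks, call a point of the resource *busy* if one of them occupies it in every slot.

**Lemma 5.1.** *If each task has at most $k$ blocks, then the busy points have measure at most $2mrk$.*

*Proof.* In the first slot, a busy point belongs to some left lane $p$. At time $p$ it must pass to a task that starts at that moment, so it passes to some task $(p,q)$. Likewise, at time $m+q$ it passes to right lane $q$. Call $(p,q)$ the *type* of the point. The points of one type have measure at most 1, since they all belong to the task $(p,q)$.

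If type $(p,q)$ occurs, then a block of left lane $p$ intersects a block of right lane $q$. The blocks of the left lanes are pairwise disjoint, and so are those of the right lanes. The nonempty intersections are therefore disjoint intervals, each beginning at the left endpoint of some block. The lanes have at most $2mrk$ blocks in all, so at most $2mrk$ types occur. □

*Proof (of Theorem 1.3).* (i) Let $m=\lfloor\sqrt{\min\{n,B\}}\rfloor-1$, which we may assume is positive, and let $r=1$. Add one task of requirement $B-m^2$ that is active in all slots. There are now $(m+1)^2\le n$ tasks. In a layout of width $B$, every point outside the added task is busy. Lemma 5.1 gives $m^2\le2mk$, so $k\ge m/2$.

(ii) Let $m=\lfloor1/(6\varepsilon)\rfloor$. If $\delta m^2<1$, then the claimed bound is $\Omega(1)$, and a single task proves it. Otherwise $m\ge1/(12\varepsilon)$, and we put
$$B=m^2,\qquad h=\lfloor\delta m^2\rfloor,\qquad r=\lceil m/h\rceil.$$
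Every requirement is at most $h\le\delta B$. Give task $i$ profit $b_i(t_i-s_i)$.

Consider either a layout of all tasks in width $(1+\varepsilon)B$, or a layout in width $B$ of tasks that retain a $1-\varepsilon$ fraction of the profit. In both cases the unoccupied measure, summed over all slots, is at most $\varepsilon B(2m+1)\le B/2$. So the busy points have measure at least $m^2/2$, and Lemma 5.1 gives $k\ge m/(4r)$.

If $h\ge m$, then $r=1$ and $k\ge m/4$. Otherwise $r\le2m/h\le4/(\delta m)$, and $k\ge\delta m^2/16$. Since also $k\ge1$, the theorem follows. □

## References

1. E. M. Arkin, E. B. Silverberg. Scheduling jobs with fixed start and end times. Discrete Applied Mathematics, **18** (1987), 1–8.
2. M. A. Bender, A. Conway, M. Farach-Colton, H. Komlós, W. Kuszmaul, N. Wein. Tight bounds for memory allocation with and without request fragmentation. arXiv:2608.28462 (2026).
3. A. L. Buchsbaum, H. Karloff, C. Kenyon, N. Reingold, M. Thorup. OPT versus LOAD in dynamic storage allocation. SIAM Journal on Computing, **33** (2004), 632–646.
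4. G. Calinescu, A. Chakrabarti, H. Karloff, Y. Rabani. Improved approximation algorithms for resource allocation. In Proceedings of the 9th Conference on Integer Programming and Combinatorial Optimization (2002), 401–414.
5. B. Chazelle, E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. Discrete & Computational Geometry, **4** (1989), 467–489.
6. J. Gergov. Algorithms for compile-time memory optimization. In Proceedings of the 10th Annual ACM-SIAM Symposium on Discrete Algorithms (1999), 907–908.
7. F. Grandoni, T. Mömke, A. Wiese. A PTAS for unsplittable flow on a path. In Proceedings of the 54th Annual ACM Symposium on Theory of Computing (2022), 289–302.
8. T. Mömke, A. Wiese. Breaking the barrier of 2 for the storage allocation problem. arXiv:1911.10871 (2019).
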